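# The Size of Approximate Lifted Networks: Tight Bounds under Correlation Decay and a Phase Transition

Claude

*Autonomous unpublished manuscript*

**Abstract**

Approximate lifting compresses a relational model by merging atoms that behave almost alike. We ask how many groups are needed for lifted belief propagation (BP) to reproduce every ground BP marginal within $\varepsilon$, when one lifted network must serve a whole region of weights. Consider a Markov logic network with $p$ weights whose groundings have bounded degree (or bounded total scale, for scaled weights). On any compact region of exponential correlation decay, we show that size $\exp(O(\log^{p+1}(1/\varepsilon)))$ suffices, whatever the domain size. For bounded degree and connected regions containing the origin, an algorithm that never reads the weights attains this size in near-linear time. For homophily models the exponent is optimal, even on random evidence. For a single homophily rule we find a phase transition. The worst-case optimal size is $\exp(\Theta(\log^2(1/\varepsilon)))$ below the uniqueness threshold and $\exp(\Theta(\log^3(1/\varepsilon)))$ when the weight interval ends at it. Beyond it, some $n$-atom forests need $n/\mathrm{polylog}(n)$ groups at a fixed error. In the first two regimes, early stopping can need $\exp(\varepsilon^{-\Omega(1)})$ and $\exp\exp(\Omega(\varepsilon^{-2}))$ groups, respectively.

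## 1 Introduction

Statistical relational models describe large probability distributions with a few weighted rules. Lifted inference tries to keep this economy during computation, by treating interchangeable atoms as one. Lifted belief propagation (Singla and Domingos 2008) finds such atoms through *lifted network construction* (LNC). LNC reads the formulas and the evidence but not the weights, so its output can be reused as the weights change during learning.

Evidence often leaves few atoms interchangeable. Singla, Nath, and Domingos (2014) therefore proposed merging atoms that are only similar, either by stopping LNC early or by tolerating noise in the evidence. They obtained large savings and bounded the error of a given lifted network. Their work raises a basic question: *how small can a lifted network be at a prescribed accuracy?*

In this paper we answer this question in the regime that motivates early stopping, where the influence of evidence decays with distance. We also show what happens when that regime ends. Let $p$ be the number of weights and $\varepsilon$ the permitted error in each marginal.

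First, for groundings of bounded (scaled) degree, one lifted network of size $\exp(O(\log^{p+1}(1/\varepsilon)))$ is accurate on any compact set of weights with exponential correlation decay (Theorem 1). For unscaled models and connected sets containing the origin, it is found by *series LNC*, which groups messages by their truncated power series in the weights (Theorem 2).

Second, the exponent is optimal for homophily models, for every $p$. The lower bound holds for any method that gives one estimate per group. On large-girth graphs with random evidence, it holds even if half of the atoms may be wrong (Theorem 3).

Third, for one homophily rule on graphs of bounded degree, the worst-case size depends on where the weight interval ends relative to the uniqueness threshold (Theorems 4 and 5):

| Interval ends | Optimal size | Size needed by early stopping |
|---|---|---|
| below the threshold | $\exp\Theta(\log^2(1/\varepsilon))$ | at least $\exp(\varepsilon^{-c})$ |
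| at the threshold | $\exp\Theta(\log^3(1/\varepsilon))$ | at least $\exp\exp(c/\varepsilon^2)$ |
| above the threshold | at least $n/(\log n)^{C}$ for $n$ atoms, at a fixed $\varepsilon$ | the same lower bound |

## 2 Related Work

The closest work is that of Singla, Nath, and Domingos (2014). Their error bound, based on Ihler, Fisher, and Willsky (2005), is computed from the messages and does not constrain the size of the network. With bounded degree and exponential decay, counting neighborhoods of radius $O(\log(1/\varepsilon))$ gives $\exp(\mathrm{poly}(1/\varepsilon))$ groups. We show that early stopping cannot do better, and that this is far from optimal.

Other schemes use approximate bisimulation (Sen, Deshpande, and Getoor 2009), numerical messages at one weight vector (Kersting et al. 2010), or low-rank evidence (Van den Broeck and Darwiche 2013). Luttermann et al. (2025; 2026) bound the distortion caused by merging or symmetrizing nearly equal potentials. We know of no earlier matching bounds on the size of an approximate lifted BP network.

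Several of our tools come from other areas. The order $\log^{p+1}(1/\varepsilon)$ is the classical metric entropy of bounded analytic functions of $p$ variables (Kolmogorov and Tikhomirov 1959). A cubic logarithm appears in the entropy of Laplace transforms (Gao, Li, and Wellner 2010; Aurzada et al. 2013), which resemble the marginals of our critical trees. Truncated series underlie the interpolation method for partition functions (Barvinok 2016; Patel and Regts 2017). Extending contracting tree recursions to complex parameters is an established technique (Peters and Regts 2019; Liu, Sinclair, and Srivastava 2019). De Boer et al. (2024) connect chaotic parameter dependence of marginals to zeros and computational hardness. Our contribution is to show that these entropy orders are attained by lifted networks on which BP converges, and are forced by actual evidence.

## 3 Graphical Models

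A Markov logic network (MLN; Richardson and Domingos 2006) has $p$ formulas with weights $w\in\mathbb R^p$. Fixing a domain and substituting the evidence gives a *ground network* on the unknown Boolean atoms. Ground formulas whose truth value is already determined are dropped. Each remaining factor $f$ has at most $r$ distinct arguments $x_{f,1},x_{f,2},\dots$, a formula index $j=j(f)$, and a Boolean function $g_f$. The pair $(j,g_f)$ is its *kind*, and its potential is $\exp(s_jw_jg_f)$.

The *scales* $s_j\in(0,1]$ may depend on the domain, as in domain-size aware MLNs (Mittal et al. 2019). A *family* $\mathcal G$ is any set of ground networks with common $p,r,\Delta$ such that $\sum_{f\ni x}s_{j(f)}\le\Delta$ for every atom $x$. The family is *unscaled* if all $s_j=1$, in which case $\Delta$ bounds the degree. Scaled families may be dense.

We write BP in log-odds. An *edge* is a pair $e=(f,i)$, and $h_e$ is the message from $x_{f,i}$ to $f$. The reply is

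$$u_{f,i}=\log\frac{1+(e^{s_jw_j}-1)q_1}{1+(e^{s_jw_j}-1)q_0}.\tag{1}$$

Here $q_b$ is the probability that $g_f=1$ when argument $i$ equals $b$ and the other arguments are independent with log-odds $h_{f,l}$. The beliefs and the next messages are

$$B_w(h)_x=\sum_{(f,i):\,x_{f,i}=x}u_{f,i},\qquad \Psi_w(h)_{f,i}=B_w(h)_{x_{f,i}}-u_{f,i}.$$

Ground BP iterates $\Psi_w$ from $h=0$. When it converges, we denote the limiting messages and beliefs by $h^*(w)$ and $H^*(w)$.

Unmarked norms are maximum norms and the operator norms they induce. Constants $c,C>0$, and those in asymptotic notation, may depend on the family and the weight region, but never on the network or on $\varepsilon$.

For real arguments, $|u_{f,i}|\le s_j|w_j|$, so $\|\Psi_w(h)\|\le\Delta\|w\|$. Also, $u_{f,i}/s_j$ is real analytic in $(s_j,w,h)$, including at $s_j=0$, and there are finitely many kinds. Hence, given a bound on $\|w\|$ and $\|h\|$, the maps $\Psi$ and $B$ are holomorphic within a fixed distance of the real points obeying it. There they and their first two derivatives are bounded by a constant $K$, uniformly over $\mathcal G$.

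## 4 Lifted Belief Propagation

A *lifted network* partitions the atoms into *supernodes* and the factors into *superfeatures*. Factors in one superfeature must have the same kind, and their $i$th arguments must lie in the same supernode. Its *size* is the total number of classes.

Let $P$ average a message vector over each superfeature, separately for each position. *Lifted BP* iterates $P\Psi_w$ from $0$, and gives each supernode the average of $B_w(h)$ over its atoms as log-odds. The iterates are constant on superfeatures. An iteration therefore needs only average incidence counts, and takes time polynomial in the size.

On an exact lifted network this is ordinary lifted BP. On an approximate one it differs slightly from the rule of Singla, Nath, and Domingos (2014). They average the counts over a supernode and then exclude the receiving factor. We exclude the receiver first and average over its superfeature, which keeps the counts nonnegative. Our lower bounds do not depend on the rule.

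A lifted network is *$\varepsilon$-accurate on $W\subset\mathbb R^p$* if, at every $w\in W$ where ground BP converges, lifted BP converges and every marginal is within $\varepsilon$ of its ground BP value. Let

$$N(\mathcal G,W,\varepsilon)=\sup_{G\in\mathcal G}\ \min\{\text{size of a lifted network for }G\text{ that is }\varepsilon\text{-accurate on }W\}.$$

We build lifted networks from labels. Suppose each atom and edge receives one of $Q$ labels. Group atoms by label, and group factors by kind and by the labels of their edges and arguments. The result has size $O(Q^{2r})$.

LNC starts with all unknown atoms in one class (also separating predicates would not affect our results). Each round groups factors by kind and by the classes of their arguments. It then splits atoms by their counts in each superfeature and position. *Early stopping* returns the partition after a chosen round. By induction, after $t+1$ rounds $\Psi_w^t(0)$ is constant on superfeatures and $B_w(\Psi_w^t(0))$ is constant on supernodes. In an unscaled family each round increases the number of possible classes polynomially, so $\ell$ rounds give size at most $\exp(C^\ell)$.

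## 5 Approximate Lifting

### Stable Weights

Call $w$ *stable* for $\mathcal G$ if:

1. $\Psi_w^t(0)\to h^*(w)$, uniformly over edges and networks; and
2. $\sup_{G}\||A|^m\|<1$ for some $m$, where $A$ is the Jacobian of $\Psi_w$ at $h^*(w)$ and $|A|$ is its entrywise absolute value.

Any uniform contraction in the maximum norm gives stability. So does exponential correlation decay, in the following sense. The depth-$t$ *computation tree* of an edge $e$ (Tatikonda and Jordan 2002) is the expression for $\Psi_w^t(h)_e$, with every occurrence of an input treated as a separate variable. We say that $w$ has *exponential correlation decay* if, for some $\beta<1$, changing these inputs arbitrarily changes the root by at most $C\beta^t$, throughout $\mathcal G$.

**Lemma 1.** *Exponential correlation decay implies stability.*

*Proof.* Condition 1 follows from $\Psi_w^{t+s}(0)=\Psi_w^t(\Psi_w^s(0))$. For condition 2 we use a standard linearized instability argument. The sequence $a_t=\sup_G\||A|^t\|$ is submultiplicative. If the condition fails, then $R=\lim a_t^{1/t}\ge1$ and $a_t\ge R^t$. Choose $\lambda>R$ with $(R/\lambda)^2>\beta$, and $M$ with $a_t\le M\lambda^t$ for all $t\ge0$.

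Fix $t$ and an edge whose row of $|A|^t$ sums to at least $R^t/2$. Set the inputs of its computation tree to their values in $h^*$, perturbed by $\pm\delta$, where $\delta=cR^t\lambda^{-2t}$. Choose the signs so that the linearized change at the root is at least $\delta R^t/2$.

Suppose the actual changes at each height $i<j$ are at most $2M\delta\lambda^i$. Then the linearization error at height $j$ is at most

$$\sum_{i<j}M\lambda^{j-1-i}K(2M\delta\lambda^i)^2\le K'\delta^2\lambda^{2j}.$$

Since $\delta\lambda^t\le c$, the supposition propagates to all $j\le t$ if $c$ is small. The root thus moves by at least $\delta R^t(1/2-K'c)\ge(c/4)(R/\lambda)^{2t}$. For large $t$ this exceeds $C\beta^t$, a contradiction. □

Grouping messages with similar limits is not enough for lifting, because averaging might destroy convergence. The next lemma prevents this with a bounded amount of extra information. The *oscillation* of a vector on a lifted network is the largest difference between two of its entries in the same class (and, for edges, the same position).

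**Lemma 2.** *Let $w^\circ$ be stable. There are constants $\rho,\eta_0,C$, and for each network at most $C$ edge vectors of norm at most $C$, called guides, with the following properties.*

*(a) Ground BP converges for real $w$ with $\|w-w^\circ\|<\rho$. The functions $h^*$ and $H^*$ extend holomorphically to the complex polydisc $\|w-w^\circ\|<\rho$, with norm at most $C$.*

*(b) Suppose the guides have oscillation at most $\eta_0$. If $h^*(w)$ and $H^*(w)$ have oscillation at most $\eta$ at such a real $w$, then lifted BP converges geometrically at $w$, with error at most $C\eta$.*

*(c) In an unscaled family, the guides have oscillation zero after a constant number of LNC rounds.*

*Proof.* Choose $\kappa<1$ with $\sup_G\||A|^m\|<\kappa^m$. For a large $T$, let $h^\circ=\Psi^T_{w^\circ}(0)$, and let $A_\circ$ be the absolute Jacobian at $(w^\circ,h^\circ)$. By uniform convergence, $\|A_\circ^m\|\le\kappa^m$. Put

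$$v=\sum_{t=0}^{m-1}\kappa^{-t}A_\circ^t\mathbf 1,\qquad \|h\|_v=\max_e|h_e|/v_e.$$

Then $A_\circ v\le\kappa v$ and $1\le v_e\le V$, with $V$ independent of $T$. The guides are $v$ and the vectors $\Psi^t_{w^\circ}(0)$ for $t\le T$. Multiplying by $A_\circ$ uses one further round of neighborhood information, so $T+m+1$ rounds suffice for (c).

Fix $\kappa<\kappa_1<\kappa_2<1$. The bound on second derivatives gives $b>0$, independent of $T$, with the following property. Whenever $\|w-w^\circ\|\le b$, the map $\Psi_w$ is $\kappa_1$-Lipschitz in $\|\cdot\|_v$ on the complex ball $\mathcal B=\{h:\|h-h^\circ\|_v\le b\}$. Under the hypothesis of (b), $Pv\le(1+\eta_0)v$. So $P\Psi_w$ is $\kappa_2$-Lipschitz there when $\eta_0$ is small.

Now fix $T$ so large that $\|\Psi_{w^\circ}(h^\circ)-h^\circ\|\le(1-\kappa_2)b/2$. For small $\rho$ and $\eta_0$, both $\Psi_w$ and $P\Psi_w$ move $h^\circ$ by at most $(1-\kappa_2)b$. Both are therefore contractions of $\mathcal B$ into itself.

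For real $w$, let $D_t$ be the distance between $\Psi_{w^\circ}^t(0)$ and the $t$th iterate of $0$ under either map. Then $D_{t+1}\le K(D_t+\rho)+\eta_0$. After decreasing $\rho$ and $\eta_0$, the $T$th iterate lies in $\mathcal B$, so both iterations converge. The fixed point of $\Psi_w$ is the uniform limit of the holomorphic functions $\Psi_w^t(h^\circ)$, which proves (a).

Finally, the lifted fixed point $\hat h$ satisfies

$$\|\hat h-h^*\|_v\le\|P\Psi_w(\hat h)-P\Psi_w(h^*)\|_v+\|Ph^*-h^*\|_v\le\kappa_2\|\hat h-h^*\|_v+\eta.$$

The beliefs therefore err by at most $KV\eta/(1-\kappa_2)+\eta$, which proves (b). □

### A Bound for All Stable Models

We use the following classical estimate (Kolmogorov and Tikhomirov 1959).

**Lemma 3.** *The holomorphic functions bounded by $C$ on a polydisc in $\mathbb C^p$ fall into $\exp(O(\log^{p+1}(1/\eta)))$ classes, such that functions in one class differ by at most $\eta$ on the concentric polydisc of half the radius. The bound does not depend on the radius.*

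*Proof.* Rescale the radius to one, so that every Taylor coefficient has modulus at most $C$. On the smaller polydisc, the terms of degree above some $k=O(\log(1/\eta))$ contribute at most $\eta/4$. Classify functions by their other $O(k^p)$ coefficients, rounded to precision $c\eta$. □

**Theorem 1.** *For every family $\mathcal G$ and every compact set $W$ of stable weights,*

$$\log N(\mathcal G,W,\varepsilon)=O(\log^{p+1}(1/\varepsilon)).$$

*Proof.* Cover $W$ by finitely many of the polydiscs of Lemma 2, centered in $W$ and shrunk to half their radii. For each polydisc, label an edge $e$ by its guide entries rounded down to multiples of $\eta_0$, and by the class of $h^*_e$ from Lemma 3. Label an atom $x$ by the class of $H_x^*$. There are $\exp(O(\log^{p+1}(1/\eta)))$ combined labels. By Lemma 2(b), the resulting lifted network has error $O(\eta)$ on $W$. Take $\eta=c\varepsilon$. □

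If $W$ lies in an affine subspace of dimension $q$, applying Lemma 3 in that subspace replaces $p$ by $q$. In particular, one stable weight vector needs only size $\mathrm{poly}(1/\varepsilon)$.

### Series LNC

The labels just used depend on $W$. For unscaled models, Algorithm 1 avoids this dependence and needs no rounding. It runs BP symbolically and merges atoms whose answers agree through order $k$, even if their neighborhoods look very different.

**Algorithm 1** SeriesLNC(ground network $G$, order $k\ge16$)

```
Run LNC for floor(log log k) rounds
Substitute exp(w_j) = 1 + 2^r z_j, with formal variables z_1, ..., z_p
Set the odds of every message to 1
repeat k times
    Update all message odds by BP, as power series truncated above degree k
Label each edge by its LNC superfeature and its message odds
Label each atom by its LNC supernode and its truncated belief odds
return the lifted network defined by these labels, with averaged counts
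```

We need the two-constants theorem of pluripotential theory (Klimek 1991), applied to a real cube, which is a non-pluripolar set.

**Fact.** *Let $\Omega\subset\mathbb C^p$ be a bounded connected open set, $I\subset\Omega$ a nondegenerate closed real cube, and $E\subset\Omega$ compact. There is $a>0$ such that $\sup_E|F|\le(\sup_I|F|)^a$ for every holomorphic $F$ with $|F|\le1$ on $\Omega$.*

**Theorem 2.** *On an unscaled family, Algorithm 1 takes time near-linear in $|G|$ and polynomial in $k$. Its output has size $\exp(O(k^{p+1}))$, and is never larger than the output of $k+2$ rounds of LNC. If $W$ is any compact connected set of stable weights containing $0$, the output is $Ce^{-ck}$-accurate on $W$ for all sufficiently large $k$.*

*Proof.* Let $\mathfrak m$ be the set of integer power series in $z$ with zero constant term. We claim that all odds lie in the multiplicative group $1+2\mathfrak m$. If the odds $O$ do, the probability $O/(1+O)$ has coefficients in $\frac12\mathbb Z$. Each $q_b$ in (1) is an integer multilinear polynomial in at most $r-1$ such probabilities. Hence $2^rz_jq_b\in2\mathfrak m$, and the claim follows by induction.

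Since $\Psi_0\equiv0$, we have $\|\Psi_w(h)\|\le K\|w\|$ for small complex $w$ and $h$. All iterates are thus bounded on a fixed polydisc about $z=0$. By Cauchy's estimate, the retained coefficients are integers of modulus at most $C^k$. There are at most $(2C^k+1)^{(k+1)^p}$ such truncated series. The initial LNC rounds contribute at most $\exp(C^{\log\log k})=\exp(O(k))$ classes. This proves the size bound.

Each message update is a bounded number of operations on series of $\mathrm{poly}(k)$ bits, and grouping is done by sorting. This proves the time bound. The comparison with LNC follows from Section 4.

For accuracy, cover $W$ by finitely many polydiscs of Lemma 2 centered in $W$. Their union $\Omega$ is connected. The extensions of $h^*$ and $H^*$ agree on overlaps, because each overlap is convex and contains an open set of real points.

By (1), if two vectors of odds agree through degree $t$, their updates agree through degree $t+1$. The final labels are therefore the order-$k$ Taylor polynomials of $\exp h_e^*$ and $\exp H_x^*$. Let $F$ be the difference of two limiting messages, or two limiting beliefs, with the same label. It is bounded on $\Omega$ and vanishes to order $k+1$ at $0$. The Schwarz lemma gives $|F|\le C2^{-k}$ on a fixed real cube about $0$, and the Fact then gives $|F|\le Ce^{-ck}$ on $W$. For large $k$ the guides have oscillation zero by Lemma 2(c). Lemma 2(b) completes the proof. □

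Intuitively, $k$ rounds of LNC can record exponentially many bits about a neighborhood. Only $O(k^{p+1})$ bits matter at accuracy $e^{-ck}$.

## 6 Lower Bounds

### Homophily Networks

Our lower bounds use the rules

$$R_j(x,y)\Rightarrow\big(S(x)\Leftrightarrow S(y)\big),\qquad j=1,\dots,p.$$

The case $p=1$ is the friendship rule of the Friends and Smokers model. The relations are fully observed and form a simple graph of maximum degree at most $d+1$, where $d\ge2$. Each edge of this graph carries exactly one true relation atom. The attribute $S$ is observed on an arbitrary subset. We call this unscaled family $\mathcal H_{p,d}$.

Put $\theta_j=\tanh(w_j/2)$, write truth values as signs, and call half a log-odds a *field*. A field $a$ corresponds to the probability $(1+\tanh a)/2$. An $R_j$ factor turns an incoming field $a$ into $\psi_{\theta_j}(a)$, where

$$\psi_\theta(a)=\operatorname{artanh}(\theta\tanh a),\qquad \psi_\theta'(a)=\theta\,\frac{1-\tanh^2a}{1-\theta^2\tanh^2a}.\tag{2}$$

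An observed neighbor contributes $\pm\operatorname{artanh}\theta_j$. Each outgoing field is a sum of at most $d$ such terms, so $w$ is stable whenever $d\|\theta\|<1$.

All lower bounds below use only that atoms in one supernode receive the same estimate.

### Trees That Evaluate Polynomials

A *skeleton* is a rooted tree with at most $d$ children per node, a relation on each edge, and a sign in $\{-1,0,1\}$ on each leaf. Its polynomial $Q_T(\theta)$ is the sum, over leaves, of the sign times the product of the $\theta_j$ along the path to the root.

Given an even $L\ge2$, we turn a skeleton into a network. Its nodes are unobserved. Each leaf with a nonzero sign is joined, by a path of $L$ edges in $R_1$, to an object observed with that sign. Let $a_T$ be the field at the root.

**Lemma 4.** *Let $T$ have height at most $J$, and put $\gamma=\operatorname{artanh}(\theta_1^L)$ and $\Lambda=\max(1,d\|\theta\|)$. Then*

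$$|a_T|\le\gamma\Lambda^J,\qquad |a_T-\gamma Q_T|\le J\gamma^3\Lambda^{3J}.$$

*Proof.* A leaf's field is its sign times $\gamma$. By (2), $|\psi_\theta(a)|\le|\theta a|$ and $|\psi_\theta(a)-\theta a|\le|\theta||a|^3$. Both bounds follow by induction on the height. □

Let $Q$ be an integer polynomial of degree at most $k$ whose coefficients have absolute sum at most $2^D$. Then $\theta_1^DQ$ is the polynomial of a skeleton of height at most $D+k$ with at most $2^{D+1}(k+1)$ nodes. To build it, take a complete binary $R_1$ tree of height $D$. For each unit of each coefficient, extend a different leaf by a path spelling the monomial, and give its end the sign of the coefficient. Unused leaves get sign $0$.

### The Exponent Is Optimal

We prove the lower bound both for worst-case forests and for a random model resembling denoising. A *noisy regular network* has $n$ unobserved objects, each with exactly three unobserved neighbors in each relation. Each is also joined by $R_1$ to its own observed object. The observations are independent, and each takes either value with probability at least a fixed $\nu>0$. These networks belong to $\mathcal H_{p,3p}$, and they exist with arbitrarily large girth.

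**Theorem 3.** *(a) For all $p\ge1$, $d\ge2$, and $W$ with nonempty interior,*

$$\log N(\mathcal H_{p,d},W,\varepsilon)=\Omega(\log^{p+1}(1/\varepsilon)),$$

*already on forests.*

*(b) Let $W$ be a nondegenerate closed cube on which $3p\|\theta\|<1$, and let $\varepsilon$ be small. Consider a noisy regular network with girth at least $C\log(1/\varepsilon)$ and $n\ge\exp(\log^{p+1}(1/\varepsilon))$. With probability at least $1-\varepsilon$, every lifted network with at most $\exp(c\log^{p+1}(1/\varepsilon))$ supernodes has error greater than $\varepsilon$, averaged over $W$, on at least half of the atoms.*

*Proof.* (a) Choose a nondegenerate closed cube $I$ of values of $\theta$ coming from $W$, on which $|\theta_1|\ge b>0$. There are $\exp(\Omega(k^{p+1}))$ polynomials of degree at most $k$ with coefficients in $\{0,\dots,2^k-1\}$. Realize them all as above, with a common $D=O(k)$ and $J=D+k$.

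Lagrange interpolation on an equally spaced grid bounds the coefficients of a degree-$k$ polynomial by $C^k$ times its maximum modulus on $I$. So any two of our polynomials differ by at least $C^{-k}$ somewhere on $I$. Choose $L=O(k)$ so that $\gamma\Lambda^J\le1$ and $J\gamma^2\Lambda^{3J}\le b^DC^{-k}/4$ on $I$. By Lemma 4, the two root fields lie in $[-1,1]$ and differ somewhere by at least $\gamma b^DC^{-k}/2=e^{-O(k)}$.

For $k=\lfloor c\log(1/\varepsilon)\rfloor$ with $c$ small, their marginals differ there by more than $2\varepsilon$. In the forest of all these trees, every root needs its own supernode.

(b) Again take $k=\lfloor c\log(1/\varepsilon)\rfloor$, and let $m_x=\tanh(H_x^*/2)$. In hyperbolic tangents, BP multiplies by $\theta_j$ along an edge and combines inputs by $(m+m')/(1+mm')$. Thus $m_x$ is an integer power series in $\theta$ with zero constant term. Call its truncation at degree $k$ the *signature* of $x$. It depends only on the observations attached within distance $k-1$ of $x$, and this neighborhood is a tree.

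Let $y$ be at distance $t<k$ from $x$, along a path that uses $R_j$ exactly $\alpha_j$ times. Flipping its observation changes $m_x$ by $\pm2\theta_1\theta^\alpha$ plus terms of higher degree. Consequently, the coefficient of $\theta_1\theta^\alpha$ is the sum of the observations at all such $y$, plus a function of the observations at smaller distances.

There are at least $2^t$ such $y$. By the Kolmogorov–Rogozin inequality, their sum takes any given value with probability at most $C2^{-t/2}$. Different $\alpha$ use disjoint sets of observations. Revealing the observations in order of distance, we see that any given signature has probability at most

$$\prod_{t<k}\min(1,C2^{-t/2})^{\binom{t+p-1}{p-1}}\le\exp(-c_1k^{p+1})=:q,$$

where we may take $c_1\le1/2$.

Atoms at distance greater than $2k$ have independent signatures. The expected fraction of ordered pairs with equal signatures is therefore at most $q+(3p)^{2k+1}/n\le2q$. With probability at least $1-2\sqrt q\ge1-\varepsilon$, this fraction is at most $\sqrt q$. In that event no signature is shared by more than $q^{1/4}n$ atoms.

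Suppose $x$ and $y$ have different signatures. Then $F=\operatorname{artanh}m_x-\operatorname{artanh}m_y$ has the same lowest-order terms as $m_x-m_y$. So it has a coefficient of modulus at least one in degree at most $k$. As in Theorem 2, $F$ is bounded and holomorphic on a fixed connected neighborhood of a stable cube containing $W$ and $0$. Cauchy's estimate at $0$, followed by the Fact, gives $\sup_W|F|\ge e^{-O(k)}$.

The fields are uniformly bounded and uniformly Lipschitz on $W$. Hence the mean absolute difference of the two marginals over $W$ is also at least $e^{-O(k)}$, which exceeds $2\varepsilon$ for small $c$. Within one supernode, all atoms with mean error at most $\varepsilon$ must therefore share a signature. With at most $q^{-1/4}/2$ supernodes, there are at most $n/2$ such atoms. □

## 7 A Phase Transition

We now take $p=1$. The uniqueness threshold is $\theta=1/d$, that is, $w_c=\log\frac{d+1}{d-1}$.

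**Theorem 4.** *Let $d\ge2$ and $W=[w_-,w_+]$ with $0\le w_-<w_+$.*

*(i) If $w_+<w_c$, then $\log N(\mathcal H_{1,d},W,\varepsilon)=\Theta(\log^2(1/\varepsilon))$.*

*(ii) If $w_+=w_c$, then $\log N(\mathcal H_{1,d},W,\varepsilon)=\Theta(\log^3(1/\varepsilon))$.*

*(iii) If $w_+>w_c$, there is $\varepsilon_0>0$ such that, for all large $n$, some forest with at most $n$ unknown atoms needs $n/(\log n)^C$ supernodes to be $\varepsilon_0$-accurate on $W$.*

Part (i) follows from Theorems 1 and 3(a). We prove the other parts in turn, writing all messages as fields.

### Upper Bound at the Threshold

For $0\le\theta\le1/d$, every updated message has modulus at most $d\operatorname{artanh}(1/d)\le\log3<2$. Equation (2) gives

$$0\le d\psi_\theta'(x)\le d\theta\,(1-\tfrac34\tanh^2x)\le d\theta\,(1-x^2/6)\qquad(|x|\le2).\tag{3}$$

Let $F$ be the ground update or any lifted update. The derivative $\psi'_\theta$ is even and decreases with $|x|$. So if two vectors with entries in $[-2,2]$ are at distance $D$, their images under $F$ are at distance at most

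$$\int_{-D/2}^{D/2}(1-x^2/6)\,dx=D-D^3/72.$$

Thus the iterates of $F$ converge to a unique fixed point. Moreover, for $a$ in this box,

$$\|F(a)-a\|\le\eta\quad\Longrightarrow\quad a\text{ is within }(72\eta)^{1/3}\text{ of that fixed point}.\tag{4}$$

This has two consequences. The ground fixed point is uniformly Hölder continuous in $\theta$ with exponent $1/3$. Also, if the ground messages and beliefs have oscillation $O(\eta)$, then lifted BP has error $O(\eta^{1/3})$.

Next, let $\theta_0=(1-\delta)/d$ with $0<\delta\le1$. We claim that the ground messages and beliefs extend to bounded holomorphic functions on $|\theta-\theta_0|<c_2\delta$, with constants independent of $\delta$. Set $\tau=c_1\sqrt\delta$ and

$$S=\{x+iy:|x|\le2,\ |y|\le\tau\}.$$

For small $c_1,c_2$, all relevant points lie in a fixed domain where $\psi$ is holomorphic. There $|\partial_\theta\psi_\theta(a)|\le C|a|$, because $\psi_\theta(0)=0$. In the expansion of $\psi_{\theta_0}(x+iy)$ in $y$, the quadratic term is real. With (3), these facts give

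$$d\,|\operatorname{Im}\psi_\theta(x+iy)|\le\tau\Big(1-\frac\delta2-\frac{x^2}{12}\Big)+C\tau^3+Cc_2\delta(|x|+\tau).$$

Choose $c_1$ with $Cc_1^2\le1/8$, and then $c_2$ with $Cc_2\le\min(1/8,c_1/4)$. Since $\delta/4+x^2/12\ge|x|\sqrt{\delta/12}$, the right side is at most $\tau$.

For small $c_1,c_2$ we also have $d|\operatorname{Re}\psi_\theta|\le2$ on $S$, and $d\operatorname{artanh}\theta\in S$. Every term of an update then lies in $S/d$, so all BP iterates stay in $S$. They converge for real $\theta\in[0,1/d]$, and Vitali's theorem proves the claim.

Take $\delta_i=(1-c_2/2)^i$ for $i\ge0$. The first $O(\log(1/\eta))$ corresponding discs, at half their radii, cover $[0,(1-\eta^3)/d]$. Label edges and atoms by their classes from Lemma 3 on all these discs. This uses $\exp(O(\log^3(1/\eta)))$ labels. The oscillation is at most $\eta$ on the covered interval, and $O(\eta)$ on the rest by Hölder continuity. Taking $\eta=c\varepsilon^3$ and applying (4) proves the upper bound. □

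### Lower Bound at the Threshold

At the threshold, weak evidence can cross exponentially many levels of a tree. We use this to store $\Omega(k)$ bits at each of $k^2$ depths.

For large $k$, choose integers $k^2=\lambda_1<\dots<\lambda_{k^2}=J$ such that the numbers $\mu_i=\lambda_i+\frac12$ have successive ratios in $[e^{1/k},e^{2/k}]$. Then $J\le e^{3k}$. By Müntz's formula (Borwein and Erdélyi 1995, Chapter 4), the distance in $L^2[0,1]$ from $t^{\lambda_i}$ to the span of the other powers is

$$\frac1{\sqrt{2\mu_i}}\prod_{j\ne i}\frac{|\mu_i-\mu_j|}{\mu_i+\mu_j}\ \ge\ e^{-2k}\prod_{m\ge1}\tanh^2\frac m{2k}\ \ge\ e^{-7k}.\tag{5}$$

The last step uses $\int_0^\infty-\log\tanh x\,dx=\pi^2/8$.

Consider the $d^{k^3}$ polynomials $\sum_ib_it^{\lambda_i}$ with $b_i\in d^{-2k}\{0,\dots,d^k-1\}$. Each has $\sum_ib_i\le1$. By Kraft's inequality, there is a skeleton with exactly $b_id^{\lambda_i}$ positive leaves at depth $\lambda_i$ and no other signed leaves. Its polynomial is $\sum_ib_it^{\lambda_i}$, where $t=d\theta$.

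By (5), any two of these polynomials differ by at least $\xi=d^{-2k}e^{-7k}$ somewhere on $[0,1]$. Let $t_0=\max(\frac12,d\tanh(w_-/2))<1$. On $[0,t_0]$ they differ by at most $t_0^{k^2}<\xi$. So the separating point lies in $[t_0,1]$ and comes from $W$.

There $\Lambda=1$. Choose $L=O(k)$ with $J\gamma^2\le\xi/4$. By Lemma 4, the root fields lie in $[-1,1]$ and differ by at least $\gamma\xi/2\ge(2d)^{-L}\xi/2=e^{-O(k)}$. For $k=\lfloor c\log(1/\varepsilon)\rfloor$, the forest of all these trees needs $d^{k^3}$ supernodes. This completes (ii). □

### Above the Threshold

Above the threshold, trees can amplify signals. We use amplification to restore signals between logic gates, in the manner of von Neumann (1956).

Fix a nondegenerate closed interval $I\subset(1/d,1)$ of values of $\theta$ coming from $W$, and abbreviate $\psi_\theta$ to $\psi$. To *amplify* a tree, join $d$ copies of it to a new root. This maps the root field $a$ to $d\psi(a)$.

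This map is odd, bounded, increasing, and strictly concave for $a>0$. Its slope at zero is $d\theta>1$. It therefore has a unique positive fixed point $a^*(\theta)$, which is continuous in $\theta$. Let $a_0=\min_Ia^*>0$. Small fields grow geometrically, uniformly on $I$. Fields bounded away from zero converge uniformly to $\pm a^*$, by monotonicity and Dini's theorem.

Given three trees with root fields $a_1,a_2,a_3$, three new nodes suffice to form a tree with root field

$$\psi\big(\psi(a_1)+\psi(a_2)\big)+\psi(\psi(a_3)).$$

If every $a_i=\pm a^*$, this has the majority sign. Indeed, the first term dominates when $a_1=a_2$ and vanishes otherwise. By compactness there is $\delta\in(0,a_0/2)$ such that the output keeps this sign, and stays bounded away from zero, when each input moves by at most $\delta$.

Say that a tree *shows* a sign at $\theta$ if its root field is within $\delta$ of that sign times $a^*(\theta)$. The construction above, followed by a constant number of amplifications, is a majority gate on shown signs. Constant signs are obtained by amplifying an atom with one observed neighbor. Negation is obtained by flipping all observations. We thus have AND and OR gates, each of size at most a constant times that of its larger input.

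Given $M$, choose integers $q,b=O(M)$ such that $t_i=(b+2i)/q$ lies in $I$ for $1\le i\le M$. The polynomials $q\theta-(b+2i\pm1)$ have modulus at least one at every $t_j$. Realize them by Lemma 4, with $D,L=O(\log M)$ and $L$ large enough. This gives trees of size $M^{O(1)}$ whose root fields at every $t_j$ have the sign of the polynomial and modulus at least $M^{-O(1)}$. After $O(\log M)$ amplifications, the trees show these signs.

One AND of two such threshold tests is positive at exactly one $t_i$. A balanced formula of OR gates then gives, for every $U\subseteq\{1,\dots,M\}$, a tree of size at most $M^C$ that shows $+$ at $t_i$ for $i\in U$ and $-$ at the other $t_i$.

The root marginals for two different sets differ by at least $\tanh(a_0/2)$ at some $t_i$. With $\varepsilon_0=\frac13\tanh(a_0/2)$, the forest of all $2^M$ trees needs $2^M$ supernodes. For the largest $M$ with $2^MM^C\le n$, we have $2^M>n/(2(M+1)^C)$. This proves (iii). □

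### Comparison with Early Stopping

**Theorem 5.** *Fix $0<w\le w_c$. For every small $\varepsilon$ there is a forest in $\mathcal H_{1,d}$ on which early stopping, at any round, either errs by more than $\varepsilon$ at $w$ or uses at least $\exp(\varepsilon^{-c})$ supernodes. If $w=w_c$, the bound improves to $\exp\exp(c/\varepsilon^2)$.*

*Proof.* Take two paths of $J+1$ edges that end in opposite observations and are otherwise identical. Their roots share a supernode for $J$ rounds. Their marginals differ by $\theta^{J+1}$, which exceeds $2\varepsilon$ for $J=\lfloor c\log(1/\varepsilon)\rfloor$.

If $w=w_c$, use instead two complete $d$-ary skeletons of height $J$, one with all signs positive and one with all signs negative. Their polynomials equal $\pm1$ at $\theta=1/d$. Choose $L$ with $c/\sqrt J\le\gamma\le1/\sqrt{2J}$. By Lemma 4 the root fields differ by at least $\gamma$, so we may take $J=\lfloor c'/\varepsilon^2\rfloor$.

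In both cases, accuracy requires more than $J$ rounds. Now add all complete binary trees of height $J$ with observed leaves. After $J$ rounds, the class of such a root determines its tree up to isomorphism. The number $b_J$ of isomorphism types satisfies $b_1=3$ and $b_{j+1}=b_j(b_j+1)/2$. Hence $b_J\ge(3/2)^{2^{J-1}}$, which gives both bounds. □

## 8 Conclusion

For stable models of bounded (scaled) degree with $p$ weights, the worst-case size of an $\varepsilon$-accurate lifted network is $\exp(\Theta(\log^{p+1}(1/\varepsilon)))$. Series LNC attains this size for unscaled models on connected stable regions containing the origin, and early stopping does not. For one homophily rule, compression independent of the domain size survives at the uniqueness threshold and fails beyond it.

These results are asymptotic. Their constants depend on the model, and we have not evaluated series LNC experimentally. Like LNC on an explicit network, it reads the whole grounding once, so its savings come from reuse across weights. It remains to construct such networks directly from a compressed description of the evidence, and to determine how well typical instances compress above the threshold.
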